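# A sharp criterion for the absence of Gibbs oscillations in translation invariant Haar denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study thresholding of the one-dimensional translation invariant Haar transform with one threshold for all levels. We prove that soft-thresholding and the nonnegative garrote map monotone sequences to monotone sequences, for every threshold and every number of levels. Among the threshold rules whose bias decreases to zero, this property is characterized by a single inequality. The garrote satisfies it with equality, and hard, firm and SCAD thresholding violate it. For Lipschitz rules that satisfy the inequality, we then denoise a periodic function of bounded variation in Gaussian white noise, using all levels and the universal threshold. The total variation of the estimate converges to that of the function. Finally, we consider soft-thresholding of noisy monotone signals that rise from 0 to 1 and are known outside the observation window. In the worst case, the estimate is exactly monotone with probability tending to one above 2.2039… times the universal threshold, and with probability tending to zero below it.

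## 1 Introduction

Thresholding of orthogonal wavelet coefficients creates oscillations near the jumps of a signal. Coifman and Donoho [4] proposed to average the result over all shifts of the data, and observed that these pseudo-Gibbs oscillations become much weaker. This observation is one of the main reasons for the use of translation invariant denoising.

Berkner and Wells [1] asked why the translation invariant estimate is smoother, and why it seems to need more than the universal threshold $\sigma\sqrt{2\log N}$. They extended Donoho's theorem [5], which bounds Besov norms of the estimate by constant multiples of those of the signal. They also obtained a larger range of spaces in the case that all wavelet coefficients are set to zero. However, a bound up to a constant holds for the orthogonal estimate as well, and it cannot detect whether oscillations are present. Concerning the threshold, Haltmeier and Munk [9] showed for continuously differentiable wavelets that removing the noise requires no larger multiple of the universal threshold.

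The Gibbs phenomenon for *linear* wavelet and framelet expansions was analyzed in [10, 11, 13]. Bounds on the variation after Haar thresholding, again up to a constant, go back to [3]. The work closest to ours is that of Mrázek, Weickert and Steidl [12], see also [14]. They identify translation invariant Haar shrinkage on a *single* level with a diffusion step and derive conditions under which it preserves monotonicity and diminishes variation. The multilevel operator is not a composition of such steps, and we know of no corresponding result for it.

We prove three results for the multilevel operator. Let $b(t)$ be the amount that a threshold rule subtracts from a coefficient $t$, both measured in units of the threshold. We assume that $b$ does not increase beyond the threshold.

1. If $b(\sqrt2\,t)\ge b(t)/\sqrt2$ for $t\ge1$, then monotonicity is preserved exactly. If $b(t)\to0$, the condition is also necessary (Theorem 3.1). The property fails for the orthogonal Haar transform and for wavelets with two or more vanishing moments (Theorem 3.2).
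2. For Lipschitz rules satisfying this condition, the variation of the full-depth estimate converges to that of the signal, for every periodic signal of bounded variation in Gaussian white noise. The universal threshold suffices (Theorem 5.1). Thus the estimate is "as smooth as the signal" with asymptotic constant one.
3. For soft-thresholding of bounded monotone signals with known boundary values, exact monotonicity in the presence of noise does require a higher threshold in the worst case. We compute the critical multiple (Theorem 5.2).

Section 2 expresses the denoising operator in terms of increments. Monotonicity is treated in Section 3 and total variation in Section 4, both without noise. Section 5 contains the stochastic results, and Section 6 some final remarks.

## 2 Threshold rules and the translation invariant Haar transform

We work with real sequences $x=(x_k)_{k\in\mathbb Z}$. For $i\ge0$ let $h_i=2^i$. The Haar vectors of level $i$ are the unit vectors

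$$\psi_{i,k}=(2h_i)^{-1/2}\big(\mathbf 1_{(k,k+h_i]}-\mathbf 1_{(k-h_i,k]}\big),\qquad k\in\mathbb Z .$$

A *threshold rule* is an odd function $\eta$ whose *bias* $b(t)=t-\eta(t)$ equals $t$ on $[0,1]$ and is nonnegative and nonincreasing on $[1,\infty)$. For $t>1$, soft-thresholding has $b(t)=1$, the nonnegative garrote [7] has $b(t)=1/t$, and hard-thresholding has $b(t)=0$. The firm [8] and SCAD [6] rules have $b(t)=0$ for large $t$. All of these except hard-thresholding are Lipschitz.

Given $\lambda>0$, we replace each wavelet coefficient $w$ of the levels $0,\dots,L-1$ by $\lambda\eta(w/\lambda)$, keep the scaling coefficients, and apply the pseudo inverse of [1]. The result is

$$T_Lx=x-\sum_{i<L}E_ix,\qquad E_ix=\frac{\lambda}{2h_i}\sum_k b\Big(\frac{\langle x,\psi_{i,k}\rangle}{\lambda}\Big)\psi_{i,k}. \tag{1}$$

This is the average of orthogonal Haar thresholding over all shifts. Since $|b|\le1$,

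$$\|E_ix\|_\infty\le\lambda(2h_i)^{-1/2}, \tag{2}$$

so $T_\infty x$ is also defined for every $x$.

We write $u(k)=\Delta x(k)=x_{k+1}-x_k$ and set

$$r=2^{-3/2},\qquad \tau_i=\sqrt2\,\lambda r^i,\qquad \Lambda_i(y)=\frac{(h_i-|y|)_+}{h_i^2},\qquad u_i=\Lambda_i*u .$$

Furthermore, let $b_i(v)=\tau_ib(v/\tau_i)$, $\eta_i(v)=v-b_i(v)$, and

$$A_iv(k)=\tfrac14v(k-h_i)+\tfrac12v(k)+\tfrac14v(k+h_i).$$

**Lemma 2.1** *We have $\langle x,\psi_{i,k}\rangle/\lambda=u_i(k)/\tau_i$, $u_0=u$, $u_{i+1}=A_iu_i$, and for finite $L$*

$$\Delta T_Lx=u-\sum_{i<L}(I-A_i)b_i(u_i)=u_L+\sum_{i<L}(I-A_i)\eta_i(u_i). \tag{3}$$

**Proof:** Summation by parts gives $\langle x,\psi_{i,k}\rangle=(2h_i)^{-1/2}h_i^2u_i(k)$. The functions $\Lambda_{i+1}$ and $A_i\Lambda_i$ agree on $h_i\mathbb Z$ and are linear in between, so they are equal. Finally,

$$\Delta\psi_{i,k}=(2h_i)^{-1/2}(2\delta_k-\delta_{k-h_i}-\delta_{k+h_i})$$

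and $\lambda(2h_i)^{-3/2}=\tau_i/4$. Hence $\Delta E_ix=(I-A_i)b_i(u_i)$. The second form of Eq.(3) follows by telescoping. □

Now fix a point $k$. Three coefficients of each level enter Eq.(3) at this point:

$$a_i=\frac{u_i(k)}{\tau_i},\qquad p_i=\frac{u_i(k+h_i)}{\tau_i},\qquad q_i=\frac{u_i(k-h_i)}{\tau_i}.$$

In this notation $\Delta T_Lx(k)=\tau_0G_L$, where

$$G_L=a_0+\sum_{i<L}r^i\Big(\frac{b(p_i)+b(q_i)}4-\frac{b(a_i)}2\Big). \tag{4}$$

The relation $u_{i+1}=A_iu_i$ and its telescoped form become

$$a_{i+1}=\sqrt2\,a_i+\frac{p_i+q_i}{\sqrt2},\qquad\quad a_0+\sum_{i<n}r^i\Big(\frac{p_i+q_i}4-\frac{a_i}2\Big)=r^na_n . \tag{5}$$

**Lemma 2.2**

1. *If $x$ is nondecreasing, then $a_i,p_i,q_i\ge0$ and*
$$p_{i+1}\ge p_i/\sqrt2,\qquad q_{i+1}\ge q_i/\sqrt2. \tag{6}$$

2. *Let $x$ be a step, $u=H\delta_{k+m}$, with $h_J\le m<2h_J$, and put $M=H/(h_J\tau_J)$. Then all $q_i$ vanish, $p_i=0$ for $i<J$, $a_i=0$ for $i\le J$, and*
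$$p_J=M\Big(2-\frac m{h_J}\Big),\qquad a_{J+1}=\frac{p_J}{\sqrt2},\qquad p_{J+j}=M\frac m{h_J}2^{-j/2}\quad(j\ge1). \tag{7}$$

**Proof:** The function $\Lambda_i(y-h_i)$ equals $\min(y,2h_i-y)/h_i^2$ on $[0,2h_i]$ and vanishes elsewhere. On the same interval $\Lambda_{i+1}(y-h_{i+1})=y/(4h_i^2)$. For $u\ge0$ this gives $rp_{i+1}\ge p_i/4$, and the argument for $q_i$ is symmetric. Evaluating the same functions at $y=m$ and using Eq.(5) gives part 2. □

## 3 Preservation of monotonicity

The condition on the threshold rule is

$$b(\sqrt2\,t)\ \ge\ b(t)/\sqrt2\qquad\text{for all }t\ge1. \tag{M}$$

**Theorem 3.1** *Let $\eta$ be a threshold rule and $\lambda>0$.*

1. *If (M) holds, then $T_Lx$ is nondecreasing for every nondecreasing $x$ and every $1\le L\le\infty$.*
2. *If $b(t)\to0$ as $t\to\infty$ and (M) fails, then there is a single upward step $x$ such that $T_Lx$ is not nondecreasing for any sufficiently large $L\le\infty$.*

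**Proof:** 1. It suffices to treat finite $L$. Fix $k$ and put

$$s_i=p_i+q_i,\qquad e_i=\tfrac14b(s_i)-\tfrac r2b(a_{i+1})=\tfrac14\big(b(s_i)-b(a_{i+1})/\sqrt2\big).$$

Since $b(t)/t$ is nonincreasing for $t>0$, we have $b(p_i)+b(q_i)\ge b(s_i)$. Therefore

$$G_L\ge a_0-\tfrac12b(a_0)+\sum_{i<L}r^ie_i .$$

Let $J$ be the first index below $L$ with $s_J>1$, and let $J=L$ if there is none. We have $b(s_i)=s_i$ for $i<J$, and always $b(a_i)\le a_i$. By Eq.(5),

$$a_0-\tfrac12b(a_0)+\sum_{i<J}r^ie_i\ge\tfrac12r^Ja_J\ge0 .$$

We divide the remaining indices into blocks $\{i,\dots,i+n\}$ with $s:=s_i>1$ and $s_{i+1},\dots,s_{i+n}\le1$. It is enough to show that $B=\sum_{j=0}^nr^je_{i+j}\ge0$ for each block. Note that $a_{i+1}\ge s/\sqrt2$ by Eq.(5).

First let $n=0$. If $s\ge\sqrt2$, then (M) gives $b(a_{i+1})\le b(s/\sqrt2)\le\sqrt2\,b(s)$. If $s<\sqrt2$, then $b(s)\ge b(\sqrt2)\ge1/\sqrt2$, while $b(a_{i+1})\le1$. In both cases $e_i\ge0$.

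Now let $n\ge1$. By Eq.(6), $s\le\sqrt2\,s_{i+1}\le\sqrt2$, so $b(s)\ge1/\sqrt2$. For $1\le j\le n$, Eqs.(5) and (6) give

$$b(s_{i+j})=s_{i+j}\ge2^{-j/2},\qquad a_{i+j+1}\ge\sqrt2\,a_{i+1}\ge s .$$

The second inequality implies $b(a_{i+j+1})\le b(s)$. Consequently

$$B\ge b(s)\Big(\frac14-\frac12\sum_{j=1}^nr^{j+1}\Big)-\frac r2+\frac14\sum_{j=1}^n4^{-j}.$$

The factor of $b(s)$ is positive, so we may replace $b(s)$ by $1/\sqrt2$. This leaves

$$B\ge\frac14\sum_{j=1}^n4^{-j}-\frac18\sum_{j=1}^nr^j .$$

For $n=1$ the right side is $1/16-r/8>0$. For $n\ge2$ it is at least $5/64-r/(8(1-r))>0.009$.

2. For the step of Lemma 2.2 and $L\ge J+2$, Eqs.(4) and (7) give

$$r^{-J}G_L\le\frac14\Big(b(p_J)-\frac{b(p_J/\sqrt2)}{\sqrt2}\Big)+\omega(M),\qquad \omega(M)=\frac14\sum_{j\ge1}r^j\sup_{t\ge2^{-j/2}M}b(t). \tag{8}$$

By dominated convergence, $\omega(M)$ decreases to zero as $M\to\infty$. Choose $t$ at which (M) fails, and take $m=2h_J-1$ and $M=\sqrt2\,t\,h_J$. Then $p_J=\sqrt2\,t$, and the right side of Eq.(8) is negative for large $J$. □

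**Remark:** Soft-thresholding satisfies (M), and the garrote satisfies it with equality. Hard, firm and SCAD thresholding violate it. In the family $\eta(t)=t(1-|t|^{-\gamma})_+$, $\gamma\ge1$, monotonicity is preserved at all depths exactly when $\gamma\le2$. Since (M) implies $b(t)\ge1/(\sqrt2\,t)$ for $t\ge1$, no threshold rule with bias $o(1/t)$ has this property.

The next theorem shows that both the averaging over shifts and the choice of the wavelet matter. Its second part adapts a moment argument known from the linear theory [10, 13].

**Theorem 3.2**

1. *For every threshold rule, orthogonal Haar thresholding with two levels maps $(0,0,0,2\lambda)$ to a vector that is not nondecreasing.*
2. *Replace the Haar vectors in Eq.(1) by those of a compactly supported orthogonal wavelet system with at least two vanishing moments. If (M) holds and $1\le L<\infty$, then the image of every step $x=H\mathbf 1_{[1,\infty)}$, $H>0$, takes a value outside $[0,H]$.*

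**Proof:** 1. The nonzero wavelet coefficients are $\sqrt2\,\lambda$ and $\lambda$. The second entry of the result is $\lambda/2$, and the third is $\lambda(b(\sqrt2)/\sqrt2-1/2)<\lambda/2$.

2. The sequence $e=x-T_Lx$ is a finite combination of wavelet vectors, so $\sum_k(k-\frac12)e_k=0$. If $T_Lx$ had values in $[0,H]$, every term of this sum would be nonnegative, and hence $e=0$. But $\langle e,x\rangle>0$, because $tb(t)>0$ for $t\ne0$ and $x$ has a nonzero coefficient on the finest level. □

## 4 Estimates for the total variation

In this section $N$ is a power of two, sequences are $N$-periodic, $L=\log_2N$ and $T=T_L$. Sums and cardinalities refer to one period, and $V(x)=\sum_k|\Delta x(k)|$. The periodization of $\Lambda_L$ is constant, so $u_L=0$.

We need an elementary weak-type estimate of the kind proved in [2, 3].

**Lemma 4.1** *For all $t>0$,*

$$\sum_{i<L}\tau_i\,\#\{k:|u_i(k)|>t\tau_i\}\le31\,V(x)/t .$$

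**Proof:** Call a dyadic interval $Q$ of length $h_i$ heavy if $\sum_Q|u|>th_i\tau_i/3$. If $|u_i(k)|>t\tau_i$, then the interval containing $k$ or one of its two neighbors is heavy. The left side is therefore at most three times the sum of $h_i\tau_i$ over all heavy intervals.

Every heavy interval contains a minimal one, and the minimal ones are disjoint. Since $h_i\tau_i$ is proportional to $2^{-i/2}$, a minimal interval $Q$ and its ancestors contribute at most $3\sum_Q|u|/(t(1-2^{-1/2}))$ to that sum. Finally, $9/(1-2^{-1/2})<31$. □

**Lemma 4.2** *For a Lipschitz threshold rule there is a constant $C$, independent of $N$ and $\lambda$, such that*

$$V(Tx-Ty)\le C\sqrt{(V(x)+V(y))\,V(x-y)} .$$

**Proof:** We rearrange Eq.(3) as

$$\Delta Tx=\eta_0(u)+\sum_{i<L}F_i,\qquad F_i=A_ib_i(u_i)-b_{i+1}(A_iu_i).$$

The value $F_i(k)$ is a Lipschitz function of $u_i(k)$ and $u_i(k\pm h_i)$, with a constant independent of $i$. It is bounded by $2\tau_i$, and it vanishes when these three values lie in $[-r\tau_i,r\tau_i]$.

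Let $v_i$ and $F_i'$ be the corresponding quantities for $y$. Put $W=V(x)+V(y)$ and $\delta=V(x-y)\le W$, and let $t>0$. By Lemma 4.1, the pairs $(i,k)$ for which $|u_i-v_i|>t\tau_i$ at one of the three points contribute at most $C\delta/t$ to $\sum|F_i(k)-F_i'(k)|$. Every other pair contributes at most $Ct\tau_i$, and it contributes only if $F_i(k)$ or $F_i'(k)$ is nonzero. By Lemma 4.1 these pairs give at most $CtW$ in total. The term $\eta_0$ gives at most $C\delta$. Now take $t=\sqrt{\delta/W}$. □

Let $f$ be a right-continuous 1-periodic function with finite variation $V(f)$ over a period, and let $\mathbf f=(f(k/N))_k$.

**Theorem 4.1** *Let $\eta$ be a Lipschitz threshold rule, and let $\lambda\to\infty$ with $\lambda=o(\sqrt N)$. Then $N^{-1}\|T\mathbf f-\mathbf f\|_1\to0$, and the following statements hold.*

1. *If (M) holds, then $V(T\mathbf f)\to V(f)$.*
2. *If $b(t)\to0$ and (M) fails, then $\liminf V(T\mathbf f)>V(f)$ for the periodic extension $f$ of $\mathbf 1_{[0,1/2)}$.*

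**Proof:** From $|b(t)|\le|t|$ and Lemma 2.1 we get $\|E_i\mathbf f\|_1\le h_iV(f)/2$. Together with Eq.(2),

$$\frac1N\|T\mathbf f-\mathbf f\|_1\le\sum_i\min\Big(\frac{\lambda}{\sqrt{h_i}},\frac{h_iV(f)}N\Big)\le C\Big(\frac{\lambda^2V(f)}N\Big)^{1/3}\to0 .$$

1. Lower semicontinuity of the variation under $L^1$ convergence gives $\liminf V(T\mathbf f)\ge V(f)$.

For the upper bound we may assume $V(f)>0$. Let $\varepsilon>0$ be small. By the Hahn decomposition and inner regularity, we can restrict the positive and negative parts of the measure $df$ to disjoint compact sets, losing mass at most $\varepsilon$ in each. We scale down the larger restriction so that the two masses agree. This gives positive measures $\nu^\pm$ whose supports have distance $\delta>0$. The measure $\nu^+-\nu^-$ has a periodic primitive $g$ with $V(g)\le V(f)$ and $V(f-g)\le2\varepsilon$.

Let $y^\pm$ be nondecreasing sequences on $\mathbb Z$ with the periodic increments $\nu^\pm((k/N,(k+1)/N])$. Let $L'$ be the largest integer with $2^{L'}\le\delta N/4$. The value $\Delta T_{L'}\mathbf g(k)$ depends only on increments at distance less than $2^{L'}$ from $k$. These increments meet at most one of the two supports. Hence

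$$\Delta T_{L'}\mathbf g=\Delta T_{L'}y^+-\Delta T_{L'}y^- .$$

Both sequences on the right are nonnegative by Theorem 3.1. By Eq.(3), their sums over a period are the masses of $\nu^\pm$. Thus $V(T_{L'}\mathbf g)\le V(f)$. The remaining levels add at most

$$N\sum_{i\ge L'}\tau_i\le C\delta^{-3/2}\lambda/\sqrt N\to0 .$$

Lemma 4.2 now gives $\limsup V(T\mathbf f)\le V(f)+C\sqrt{\varepsilon V(f)}$, and $\varepsilon$ was arbitrary.

2. By continuity there are $c>0$ and $0<t_1<t_2$ such that the first term on the right of Eq.(8) is at most $-2c$ for $p_J\in[t_1,t_2]$. Choose $M_0\ge t_2$ with $\omega(M_0)\le c$. For large $N$ choose $J$ such that $M=1/(h_J\tau_J)$ lies in $[M_0,\sqrt2M_0)$. Then $h_J\asymp\lambda^2$, so $h_J\to\infty$ and $h_J=o(N)$.

Consider the points at distance $m\in[h_J,2h_J)$ to the left of the upward jump. By Eq.(7), at least $(t_2-t_1)h_J/M-1$ of them have $p_J\in[t_1,t_2]$. At these points the levels $i<L-3$ see only the upward jump, and the other levels contribute $o(\tau_J)$. So $\Delta T\mathbf f\le-(c-o(1))\tau_J$ there. These negative increments have total size at least $c'-o(1)$, where $c'=c(t_2-t_1)/(2M_0^2)$.

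At $k=\pm N/4$ the terms $E_i\mathbf f$ with $i<L-3$ vanish. By Eq.(2), the values of $T\mathbf f$ at $-N/4$ and $N/4$ therefore tend to $0$ and $1$. It follows that $\liminf V(T\mathbf f)\ge2+2c'$. □

An overshoot of fixed height next to a jump would add a fixed amount to the variation. Part 1 excludes this, and it also excludes small ripples whose total size does not tend to zero.

If the thresholds decrease by about six percent per level, there is an exact inequality for every sequence.

**Theorem 4.2** *Apply soft-thresholding with threshold $\lambda_i$ on level $i$, where $\lambda_{i+1}\le\frac{2\sqrt2}3\lambda_i$. Then $V(T_nx)\le V(x)$ for every periodic $x$ and every number $n$ of levels.*

**Proof:** Eq.(3) remains valid with $\tau_i=\sqrt2\,\lambda_ir^i$, and now $\tau_{i+1}\le\tau_i/3$. Put

$$R_n[u]=u_+-\sum_{i<n}(I-A_i)\min((u_i)_+,\tau_i).$$

We claim that $R_n[u]\ge\min((u_n)_+,\frac34\tau_n)$. This is clear for $n=0$. Let $a,p,q$ be the values of $(u_n)_+$ at $k$ and $k\pm h_n$, and let $\tau=\tau_n$. Since $\min(a,\frac34\tau)-\frac12\min(a,\tau)\ge\min(\frac a2,\frac\tau4)$, the claim for $n$ gives

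$$R_{n+1}[u](k)\ge\min(\tfrac a2,\tfrac\tau4)+\min(\tfrac p4,\tfrac\tau4)+\min(\tfrac q4,\tfrac\tau4)\ge\min(u_{n+1}(k)_+,\tfrac\tau4).$$

This implies the claim for $n+1$. Hence $\Delta T_nx=R_n[u]-R_n[-u]$ is a difference of nonnegative sequences with sums $\sum u_+$ and $\sum(-u)_+$. □

## 5 Denoising in Gaussian white noise

### 5.1 The variation of the estimate

We keep the setting of Section 4 and observe $\mathbf d=\mathbf f+\sigma\mathbf z$ over one period. The $z_k$ are i.i.d. $N(0,1)$ and $\sigma>0$ is fixed.

**Lemma 5.1** *For a Lipschitz threshold rule, $N\ge4$ and $\lambda\ge\sigma\sqrt{2\log N}$,*

$$\mathbb E\,V(T\mathbf d-T\mathbf f)\le C\big(\sigma^3/\lambda^2+\sigma V(f)/\lambda\big).$$

**Proof:** By scaling we may assume $\sigma=1$. Write $w=\langle\mathbf f,\psi_{i,k}\rangle$ and let $Z$ be standard normal. By the second form of Eq.(3), the expectation is at most

$$\sqrt2\sum_{i,k}r^i\,\mathbb E\big|\lambda\eta((w+Z)/\lambda)-\lambda\eta(w/\lambda)\big| .$$

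The weights $r^i$ sum to at most $2N$. By Lemma 4.1, those with $|w|>s$ sum to at most $22V(f)/s$. We use $|\lambda\eta(y/\lambda)|\le C(|y|-\lambda)_+$ and $\mathbb E(Z-y)_+\le y^{-2}e^{-y^2/2}$ for $y>0$.

- For $|w|\le1/\lambda$ each expectation is at most $C/(N\lambda^2)$. The total is at most $C/\lambda^2$.
- For $1/\lambda<|w|\le\lambda/2$ each is at most $Ce^{-\lambda^2/8}$. The total is at most $C\lambda e^{-\lambda^2/8}V(f)$.
- For $|w|>\lambda/2$ each is at most $C$. The total is at most $CV(f)/\lambda$. □

**Theorem 5.1** *Let $\eta$ be a Lipschitz threshold rule, $L=\log_2N$, $\lambda\ge\sigma\sqrt{2\log N}$ and $\lambda=o(\sqrt N)$. If (M) holds, then for every right-continuous periodic $f$ of bounded variation*

$$\mathbb E\,N^{-1}\|T\mathbf d-\mathbf f\|_1\to0\qquad\text{and}\qquad\mathbb E\,|V(T\mathbf d)-V(f)|\to0 .$$

*If $b(t)\to0$ and (M) fails, then for $f=\mathbf 1_{[0,1/2)}$ there is $c>0$ with $P\{V(T\mathbf d)>V(f)+c\}\to1$.*

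**Proof:** By Lemma 5.1, $\mathbb E\,V(T\mathbf d-T\mathbf f)\to0$. Since $T$ preserves the mean,

$$\|T\mathbf d-T\mathbf f\|_\infty\le V(T\mathbf d-T\mathbf f)+\sigma\Big|N^{-1}\sum_k z_k\Big| .$$

All assertions now follow from Theorem 4.1. □

### 5.2 The critical threshold for monotone signals

We now ask when the estimate from noisy data is exactly monotone. Let $\mathcal M_N$ be the set of nondecreasing sequences $\mathbf f$ with $f_k=0$ for $k\le0$ and $f_k=1$ for $k>N$. We observe $\mathbf d=\mathbf f+\sigma\mathbf z$, where $z_1,\dots,z_N$ are i.i.d. $N(0,1)$ and $z_k=0$ otherwise. The estimate is $T_\infty\mathbf d$ with *soft-thresholding*, so $b(t)=\min(t,1)$ for $t\ge-1$. Define

$$\kappa=\frac{3+\sqrt2}5\sqrt{\frac{349}{56}}=2.2039\ldots,\qquad\rho=\frac1{\sqrt3\,\kappa}=0.2619\ldots$$

We will bound $G_\infty$ from below by affine functions of the data. Fix a point $k$ and a level $J$, and write $\alpha_j=a_{J+j}$, $\beta_j=p_{J+j}$, $\gamma_j=q_{J+j}$. These are linear forms in $x/\lambda$, which we identify with the corresponding unit Haar vectors. For $S,S'\subset\{1,2,\dots\}$ put

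$$\theta=2\sum_{j\notin S}4^{-j}\in[0,\tfrac23],$$

$$c_{S,S'}=\frac14+\frac14\sum_{j\in S}r^j+\frac14\sum_{j\in S'}r^j+\frac{\theta r}2-\frac r{2(1-r)},$$

$$\ell_{S,S'}=\frac{\alpha_0}2+\frac{\gamma_0}4+\frac14\sum_{j\notin S}r^j\beta_j+\frac14\sum_{j\notin S'}r^j\gamma_j-\frac{\theta r}2\alpha_1 .$$

All these sums run over $j\ge1$. For $S'=\emptyset$ we write $c_S$ and $\ell_S$.

**Lemma 5.2**

1. *The form $\ell_{S,S'}$ is nonnegative on bounded nondecreasing sequences. It vanishes on the step of Lemma 2.2 with $m=h_J$.*
2. *The minimum of $c_S/\|\ell_S\|_2$ over $S\subset\{1,2\}$ equals $\rho$ and is attained at $S=\{1\}$.*

**Proof:** 1. By Eq.(6), $\frac14\sum_{j\notin S}r^j\beta_j\ge\theta\beta_0/8$. By Eq.(5), $r\alpha_1=\alpha_0/2+(\beta_0+\gamma_0)/4$. Hence

$$\ell_{S,S'}\ge(1-\theta/2)(\alpha_0/2+\gamma_0/4)\ge0 .$$

For the step, $\alpha_0=\gamma_j=0$ and $\beta_j=2^{-j/2}\beta_0$, so equality holds throughout.

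2. We start the telescoped identity in Eq.(5) at level $J$ and let $n\to\infty$ in $\ell^2$. Subtracting it from the definition gives

$$\ell_S=-\frac{\beta_0}4-\frac14\sum_{j\in S}r^j\beta_j+\frac{(1-\theta)r}2\alpha_1+\frac12\sum_{j\ge2}r^j\alpha_j .$$

Write the entry of this vector at $k+h_Jy$ as $(2h_J)^{-1/2}\varphi(y)/192$. The step function $\varphi$ equals $-8$ on $(-4,-2]$ and $-2$ on $(-8,-4]$. For $j\ge4$ it has modulus $128\cdot4^{-j}$ on $2^{j-1}<|y|<2^j$. These parts contribute $144+32/7$ to $\int\varphi^2$. The other values are listed below, and $\|\ell_S\|_2^2=\int\varphi^2/(2\cdot192^2)$.

| $S$ | $(-2,0]$ | $(0,1]$ | $(1,2]$ | $(2,4]$ | $(4,8]$ | $\int\varphi^2-\frac{32}7$ | $c_S$ | $c_S/\Vert\ell_S\Vert_2$ |
|---|---|---|---|---|---|---|---|---|
| $\emptyset$ | −16 | 64 | −32 | 8 | 2 | 5920 | 0.09439 | 0.3330 |
| $\{1\}$ | −28 | 88 | −8 | −4 | 2 | 9568 | 0.09439 | 0.2620 |
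| $\{2\}$ | −19 | 70 | −26 | 11 | −1 | 6688 | 0.10354 | 0.3437 |
| $\{1,2\}$ | −31 | 94 | −2 | −1 | −1 | 10912 | 0.10354 | 0.2691 |

The last two columns are rounded. For $S=\{1\}$ the exact values are $c_S=5(3-\sqrt2)/84$ and $\|\ell_S\|_2^2=349/2688$, which give the ratio $\rho$. □

Let $\mathcal F_{J,k}$ consist of the unit vectors $\alpha_j,\beta_j,\gamma_j$ for $j\ge0$, the vectors $\ell_S/\|\ell_S\|_2$ for $S\subset\{1,2\}$, and their mirror images, in which $\beta$ and $\gamma$ are exchanged. We call $(J,k)$ *critical* for $\mathbf f$ if

$$f_{k+2h_J}-f_{k-2h_J}\ge\lambda/\sqrt{2h_J}. \tag{9}$$

**Lemma 5.3** *Let $x=\mathbf f+\lambda\zeta$ with $\mathbf f\in\mathcal M_N$ and $\zeta$ finitely supported. Suppose that all Haar coefficients of $\zeta$ have modulus at most $1/2$, and that $|\langle\zeta,e\rangle|\le\rho$ for all critical $(J,k)$ and all $e\in\mathcal F_{J,k}$. Then $T_\infty x$ is nondecreasing.*

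**Proof:** Fix $k$. All $a_i,p_i,q_i$ are at least $-1/2$, so $b(t)=\min(t,1)$ applies to them. If no $p_i$ or $q_i$ exceeds $1$, then Eq.(5) gives $G_n\ge r^na_n\ge-r^n/2$, and so $G_\infty\ge0$.

Otherwise let $J$ be the first level at which one of them exceeds $1$. By symmetry we may assume $p_J>1$. The contribution of $\mathbf f$ to $p_J$ exceeds $1/2$. Since $\Lambda_J\le1/h_J$, the pair $(J,k)$ is critical. Using $b(a_i)\le a_i$ for $i\le J$ and Eq.(5), we get

$$r^{-J}G_\infty\ge\frac{\alpha_0}2+\frac14\sum_{j\ge0}r^j\big(b(\beta_j)+b(\gamma_j)\big)-\frac12\sum_{j\ge1}r^jb(\alpha_j). \tag{10}$$

All coefficients in Eq.(10) are at least $-\rho$. If also $\gamma_0>1$, the right side is therefore at least $(1-2r-\rho)/(2(1-r))>0$.

Now let $\gamma_0\le1$, and put $S=\{j\ge1:\beta_j>1\}$ and $S'=\{j\ge1:\gamma_j>1\}$. We insert $b(\alpha_1)\le1-\theta+\theta\alpha_1$ and $b(\alpha_j)\le1$ for $j\ge2$ into Eq.(10). With Lemma 5.2,

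$$r^{-J}G_\infty\ge c_{S,S'}+\langle x/\lambda,\ell_{S,S'}\rangle\ge c_{S,S'}+\langle\zeta,\ell_{S,S'}\rangle .$$

For the pair $(S\cap\{1,2\},\emptyset)$ the last expression is nonnegative by Lemma 5.2. Adding an index $j$ to $S'$ changes it by $\frac14r^j(1-\langle\zeta,\gamma_j\rangle)\ge0$. Adding an index $j\ge3$ to $S$ changes it by

$$\tfrac14r^j\big(1-\langle\zeta,\beta_j\rangle\big)-4^{-j}r\big(1-\langle\zeta,\alpha_1\rangle\big)\ \ge\ 4^{-j}r\big(2^{(j-1)/2}(1-\rho)-(1+\rho)\big).$$

This is positive because $\rho<1/3$. The changes are absolutely summable, so $G_\infty\ge0$. □

**Theorem 5.2** *In the model of this subsection, let $\lambda=K\sigma\sqrt{2\log N}$ with fixed $K>0$. As $N\to\infty$,*

$$\inf_{\mathbf f\in\mathcal M_N}P\{T_\infty\mathbf d\text{ is nondecreasing}\}\ \to\ \begin{cases}1,&K>\kappa,\\ 0,&K<\kappa.\end{cases}$$

**Proof:** *The case $K>\kappa$.* We verify the hypotheses of Lemma 5.3 for $\zeta=\sigma\mathbf z/\lambda$. Fix a small $\delta>0$. By a union bound, with probability tending to one,

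$$\Big|\sum_{m\in Q}z_m\Big|\le\sqrt{6\min(|Q|,N)\log N}\qquad\text{for all intervals }Q\subset\mathbb Z .$$

On this event

$$|\langle\mathbf z,\psi_{i,k}\rangle|\le C\sqrt{\frac{N\log N}{h_i}},\qquad|\langle\mathbf z,\psi_{i,k}-\psi_{i,k'}\rangle|\le C\sqrt{\frac{|k-k'|\log N}{h_i}} . \tag{11}$$

So the coefficients with $h_i>N/\delta$ have modulus at most $C\sqrt{\delta\log N}$. There are $O_\delta(N\log N)$ other nonzero coefficients. Since $K/2>1$, a union bound gives the first hypothesis with probability tending to one.

Each $e\in\mathcal F_{J,k}$ is a combination of Haar vectors of levels at least $J$, and the absolute sum of its weights is bounded by an absolute constant. By Eq.(11), moving $k$ by at most $\delta h_J$ changes $\langle\mathbf z,e\rangle$ by at most $C\sqrt{\delta\log N}$. The same bound holds for $|\langle\mathbf z,e\rangle|$ itself if $e$ involves only levels with $h_i>N/\delta$. This leaves $O_\delta(\log N)$ levels $J$, and $O_\delta(\log N)$ vectors for each $(J,k)$.

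The total increase of $\mathbf f$ is one. By Eq.(9), a $4h_J$-separated set of critical points of level $J$ has at most

$$\min\big(\sqrt{2h_J}/\lambda,\ N/(4h_J)+2\big)=O(N^{1/3})$$

elements. Hence there are $O_\delta(N^{1/3})$ integers such that every critical point of level $J$ is within $\delta h_J$ of one of them. Altogether it remains to bound $O_\delta(N^{1/3}\log^2N)$ centered Gaussian variables of variance at most one. With probability tending to one, uniformly in $\mathbf f$, we obtain

$$|\langle\mathbf z,e\rangle|\le(1+C\sqrt\delta)\sqrt{\tfrac23\log N}$$

for all critical $(J,k)$ and all $e\in\mathcal F_{J,k}$. Since $\rho\lambda/\sigma=(K/\kappa)\sqrt{\frac23\log N}$, the second hypothesis holds if $\delta$ is small.

*The case $K<\kappa$.* Choose $\rho'\in(\rho,1/3)$ with $K\rho'<1/\sqrt3$. For given $(J,k)$ let $e=\ell_{\{1\}}/\|\ell_{\{1\}}\|_2$. Let $x^*$ be the sum of $-\rho'\lambda e$ and the step of Lemma 2.2 with $m=h_J$. We choose the parameter $M$ of the step so that $\alpha_1=1$ for $x^*$. Then $M$ depends only on $\rho'$, and $M\ge\sqrt2(1-\rho')$.

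By Eq.(5), the step contributes at least $3M/2$ to $\alpha_j$ for $j\ge2$. Hence $\alpha_j\ge3M/2-\rho'>1$. The coefficient $\alpha_0$ and all coefficients at $k$ of the levels below $J$ have modulus at most $\rho'$. So Eq.(10) is an equality, and so are the bounds for $b(\alpha_j)$ used after it. We bound $b(\beta_0)$ and $b(\beta_1)$ from above by $1$, and use $b(t)\le t$ for the other $\beta_j$ and all $\gamma_j$. With Lemma 5.2 this gives

$$r^{-J}G_\infty(x^*)\le c_{\{1\}}-\rho'\|\ell_{\{1\}}\|_2=:-c<0 . \tag{12}$$

Next we show that the noise produces a good copy of $x^*$ somewhere. Fix a large integer $n$ and a small $\delta>0$. Let $J$ be the smallest level with $h_J^{3/2}\ge\sqrt2M\lambda N$. We place $\lfloor N/(2^{n+1}h_J)\rfloor=N^{1/3-o(1)}$ disjoint windows $(k-2^nh_J,k+2^nh_J]$ in $[1,N]$. In each window we put the step described above, which has height $\sqrt2M\lambda/\sqrt{h_J}$. The heights sum to at most one. A final step between $N$ and $N+1$ completes a sequence $\mathbf f\in\mathcal M_N$.

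In a given window let $e'$ be the normalized restriction of $e$. Then $\|e-e'\|_2\to0$ as $n\to\infty$, independently of $J$. Write the noise in the window as $Ze'+\mathbf z^\perp$, where $Z$ is standard normal and independent of $\mathbf z^\perp$. Consider the event that

- $\sigma Z/\lambda\in[-\rho'-\delta,-\rho']$, and
- the contributions of $\sigma\mathbf z^\perp$ to $a_i,p_i,q_i$ have modulus at most $\delta$ for all $i<J+n$.

The second condition concerns $O(\log N)$ Gaussian variables of variance $O(1/\log N)$, so its probability tends to one. For large $N$ the event therefore has probability at least $\frac12N^{-K^2(\rho'+\delta)^2}$.

On this event the coefficients of the levels below $J$ lie in $[-1,1]$. By Eq.(5), these levels together with $a_0$ contribute exactly $r^J\alpha_0$ to Eq.(4). On the levels $J,\dots,J+n-1$ the coefficients differ from those of $x^*$ by at most $2\delta+\|e-e'\|_2$. The higher levels contribute $O(r^{J+n})$ for any data. With Eq.(12),

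$$r^{-J}G_\infty(\mathbf d)\le-c+C\big(\delta+\|e-e'\|_2+r^n\big).$$

We choose $n$ and $\delta$ so that the right side is negative and $K^2(\rho'+\delta)^2<1/3$. The events of different windows are independent, so at least one of them occurs with probability tending to one. At the center of that window $T_\infty\mathbf d$ decreases. □

The two factors in $\kappa=1/(\sqrt3\,\rho)$ have a simple interpretation. In the least favorable configuration, a perturbation of Euclidean length just above $\rho\lambda$ reverses an increment of the estimate. A bounded monotone signal has room for about $N^{1/3}$ independent copies of this configuration. The perturbation is far too small to pass the threshold by itself, which is why a bound on the largest noise coefficient does not reveal $\kappa$.

## 6 Concluding remarks

For the Haar system, the theorems give precise answers to the two questions raised in [1]. With soft-thresholding or the garrote, averaging over shifts turns a procedure that can destroy monotonicity into one that always preserves it. The universal threshold makes the excess variation tend to zero. Exact monotonicity of the soft-threshold estimate requires, in the worst case, the larger multiple $\kappa$.

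All results concern one dimension, and $\kappa$ was determined only for soft-thresholding in the boundary model of Section 5.2. We proved the exact inequality $V(T_Lx)\le V(x)$ only for slightly decreasing thresholds. Whether it holds for soft-thresholding with one common threshold remains open.
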